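# A sharp iterated logarithm bound for kernel density estimation under stationary widely orthant dependence with subexponential coefficients

Claude

*Autonomous unpublished manuscript*

**Graphical abstract**

$$\limsup_{n\to\infty}\sqrt{\frac{nh_n^2}{2\log\log n}}\;\bigl|\hat f_n(x)-E\hat f_n(x)\bigr|\le \|k'\|_1\sqrt{F(x)(1-F(x))}\quad\text{a.s.}$$

This holds for stationary widely orthant dependent (WOD) samples with subexponential dominating coefficients, under mild regularity of the kernel and the bandwidth.

**Public summary**

■ A strictly stationary WOD sequence with subexponential dominating coefficients is negatively orthant dependent.

■ For such sequences and regular kernels, the factor $\log(ng(n))$ in the pointwise rate of Wang, Wu and Tang is replaced by $\log\log n$.

■ For regular bandwidths and at points of positive density, the best constant valid over this class is identified.

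**Abstract:** We consider the kernel density estimator for a strictly stationary WOD sequence whose dominating coefficients satisfy $\liminf n^{-1}\log g(n)=0$. Every such sequence is shown to be negatively orthant dependent, so $g(n)$ disappears from the convergence rate. For an absolutely continuous kernel whose derivative meets a logarithmic integrability condition, and for bandwidths with $1/n\le h_n\to0$, the stochastic error at a point is $O(\sqrt{\log\log n/(nh_n^2)})$ almost surely. Explicit constants are obtained at a point, uniformly in the bandwidth, and uniformly on compact intervals. A construction of stationary sequences shows that, for positive densities and bandwidths $n^{-\alpha}$ with $0<\alpha<1/2$, none of the three constants can be lowered. When $f(x)>0$, $h_n\downarrow0$ and $nh_n^2\uparrow\infty$, strong consistency at $x$ holds throughout the class if and only if $nh_n^2/\log\log n\to\infty$.

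**Keywords:** kernel estimation; widely orthant dependent; law of the iterated logarithm; strong consistency

**2020 Mathematics Subject Classification:** 62G07; 62G20; 60F15

## 1 Introduction

The almost sure behavior of the kernel density estimator is well understood for independent observations. For regular bandwidths, Deheuvels [1] identified $nh_n/\log\log n\to\infty$ as the condition for pointwise strong consistency. Hall [2] proved a law of the iterated logarithm with rate $\sqrt{\log\log n/(nh_n)}$, and Stute [3] found the exact uniform rate.

Less is known when the dependence is restricted only by inequalities for monotone events. Henriques and Oliveira [4] obtained exponential rates under association, and Kheyri et al. [5] did so under negative superadditive dependence. For the widely orthant dependent (WOD) sequences of Wang et al. [6], Li et al. [7] gave strong rates under a monotonicity condition on the kernel. Uniform complete consistency for $m$-WOD samples was studied in [8]. Ba et al. [9] recently obtained a uniform stochastic error of order $\sqrt{\log n/(nh_n^2)}$ for a different class, the $m$-linearly extended negative quadrant dependent sequences.

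The closest earlier result is due to Wang, Wu and Tang [10, Theorem 4.2]. For a strictly stationary WOD sequence with dominating coefficients $g(n)$, a twice differentiable density and a second-order kernel, they proved that

$$|\hat f_n(x)-f(x)|=O\Bigl(\sqrt{\log(ng(n))/(nh_n^2)}\Bigr)+O(h_n^2)\quad\text{a.s.}\tag{1}$$

whenever $h_n\to0$ and $nh_n^2/\log(ng(n))\to\infty$. This differs from the independent rate in three ways: it contains $g(n)$, it has $\log n$ in place of $\log\log n$, and it has $h_n^2$ in place of $h_n$.

We show that the first two losses can be removed and the third cannot.

* The hypotheses of (1) force the sequence to be negatively orthant dependent, so $g(n)$ can be replaced by $1$ (Theorem 2.1).
* For an absolutely continuous kernel of bounded variation, $\log n$ can then be replaced by $o(\log n)$. Under a logarithmic integrability condition on $k'$, it can be replaced by $\log\log n$, even for data-dependent bandwidths (Theorems 3.1 and 5.1).
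* For positive densities and the bandwidths specified in Theorem 4.1, the rates and constants of Theorem 3.1 are the best that hold over the whole class. This leads to a necessary and sufficient condition for strong consistency with monotone bandwidths (Theorem 5.2).

For example, when $g(n)=\exp(n^\gamma)$ with $0<\gamma<1$, the best rate available from (1) is $n^{-(1-\gamma)/3}$. For the Gaussian kernel, Theorem 5.1 gives $(\log\log n/n)^{1/3}$.

The letter $C$ stands for positive constants whose values may change. Section 2 contains the assumptions and the reduction to negative orthant dependence. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 treats consistency.

## 2 Preliminaries

Let $\{X_n,n\ge1\}$ have common density $f$ and distribution function $F$, and put $\sigma^2(x)=F(x)(1-F(x))$.

**Definition 2.1.** For a probability density $k$ and $h>0$, let

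$$\hat f_{n,h}(x)=\frac1{nh}\sum_{i=1}^nk\Bigl(\frac{x-X_i}{h}\Bigr),\qquad \hat f_n=\hat f_{n,h_n}.$$

**Definition 2.2** ([6]). The sequence is WOD with dominating coefficients $g(n)$ if, for all $n$ and all real $x_1,\dots,x_n$,

$$P(X_i>x_i,\ i\le n)\le g(n)\prod_{i=1}^nP(X_i>x_i),\qquad P(X_i\le x_i,\ i\le n)\le g(n)\prod_{i=1}^nP(X_i\le x_i).$$

It is extended negatively dependent (END) if $g$ can be taken constant, and negatively orthant dependent (NOD) if one can take $g\equiv1$.

We use the following assumptions.

**A1** The sequence is strictly stationary and WOD with $\liminf n^{-1}\log g(n)=0$, and $f$ is bounded and continuous.

**A2** (i) The kernel $k$ is an absolutely continuous probability density with $V:=\int|k'(u)|\,du<\infty$.

(ii) $\int|k'(u)|\log(2+|u|+|k'(u)|)\,du<\infty$.

**A3** $h_n\to0$ and, for large $n$, $h_n$ is nonincreasing and $nh_n$ is nondecreasing.

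**A4** $f$ has a bounded second derivative, $\int uk(u)\,du=0$ and $\int u^2k(u)\,du<\infty$.

**Remark 2.1.** The bandwidth conditions in (1) imply $\log g(n)=o(n)$. The kernel in [10] is a difference of monotone functions whose derivatives exist and are integrable. Reading this as differentiability at every point, such a kernel is absolutely continuous. Thus the hypotheses of (1) imply A1, A2(i) and A4. Assumption A2(ii) is additional. It holds for the Gaussian and logistic kernels and for every compactly supported Lipschitz kernel.

**Lemma 2.1** ([11]). If $X_1,\dots,X_n$ are NOD and $\varphi$ is bounded and monotone, then for every real $t$,

$$E\exp\Bigl\{t\sum_{i=1}^n\varphi(X_i)\Bigr\}\le\prod_{i=1}^nE\exp\{t\varphi(X_i)\}.$$

We call a $\{0,1\}$-valued random variable a *bit*. The next covariance bound is standard.

**Lemma 2.2.** Let $A,B$ be bounded measurable functions of independent bits $\omega_1,\omega_2,\dots$, and let $A^a$ be the value of $A$ after $\omega_a$ is flipped. Then

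$$|\operatorname{Cov}(A,B)|\le\sum_a\operatorname{Var}(\omega_a)\,\|A^a-A\|_\infty\,E|B^a-B|.$$

**Proof.** Put $\partial_aA=A|_{\omega_a=1}-A|_{\omega_a=0}$. The $a$th increment of the Doob martingale of $A$ is $(\omega_a-E\omega_a)E[\partial_aA\mid\omega_1,\dots,\omega_{a-1}]$, and likewise for $B$. The covariance is the sum of the expected products of these increments. □

Our first result removes the dominating coefficients. The product expansion in its proof is the one used to derive Chernoff bounds from bounds on intersections, as in [12]. We combine it with stationarity.

**Theorem 2.1.** A strictly stationary WOD sequence with $\liminf n^{-1}\log g(n)=0$ is NOD.

**Proof.** Fix $m$ and $x_1,\dots,x_m$. Put

$$A_j=\{X_{jm+i}>x_i,\ 1\le i\le m\},\qquad\theta=\prod_{i=1}^mP(X_i>x_i),\qquad N=\lfloor n/m\rfloor.$$

Sending the unused thresholds to $-\infty$ in Definition 2.2 gives $P(\bigcap_{j\in T}A_j)\le g(n)\theta^{|T|}$ for every $T\subset\{0,\dots,N-1\}$. For $t>0$, stationarity and Jensen's inequality therefore yield

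$$(1+t)^{NP(A_0)}\le E\prod_{j=0}^{N-1}(1+t1_{A_j})=\sum_Tt^{|T|}P\Bigl(\bigcap_{j\in T}A_j\Bigr)\le g(n)(1+t\theta)^N.$$

Take logarithms, divide by $N$, and let $n\to\infty$ along a subsequence on which $n^{-1}\log g(n)\to0$. We get $P(A_0)\log(1+t)\le\log(1+t\theta)$. Dividing by $t$ and letting $t\downarrow0$ gives $P(A_0)\le\theta$. The same argument applies to lower orthants. □

**Remark 2.2.** In particular, every strictly stationary END sequence is NOD. A stationary sequence with a positive autocovariance at some nonzero lag can be WOD only if $g(n)$ grows at least exponentially.

Finally, define

$$\Delta_n(y)=\sum_{i=1}^n\bigl(1\{X_i\le y\}-F(y)\bigr),\qquad S_n(x,h)=nh\bigl(\hat f_{n,h}(x)-E\hat f_{n,h}(x)\bigr).$$

Under A2(i) we have $k(z)=\int_{-\infty}^zk'(u)\,du$. This gives the classical representation (see [13])

$$S_n(x,h)=\int k'(u)\,\Delta_n(x-hu)\,du.\tag{2}$$

## 3 Exponential inequalities and convergence rate

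Assume A1. By Theorem 2.1, we may apply Lemma 2.1 to the indicators $1\{X_i\le y\}$. The Hoeffding and Bennett bounds for a single bounded variable (see [14]) then give, for real $t$ and $0\le m<n$,

$$Ee^{t(\Delta_n(y)-\Delta_m(y))}\le e^{(n-m)t^2/8},\qquad Ee^{t\Delta_n(y)}\le\exp\{n\sigma^2(y)(e^{|t|}-1-|t|)\}.\tag{3}$$

**Proposition 3.1.** Under A1 and A2(i), for all $n$, $x$, $h>0$ and $\varepsilon>0$,

$$P\bigl(|\hat f_{n,h}(x)-E\hat f_{n,h}(x)|>\varepsilon\bigr)\le2\exp(-2nh^2\varepsilon^2/V^2).$$

**Proof.** Apply Jensen's inequality in (2) with the probability density $|k'|/V$. By (3), $E\exp\{tS_n(x,h)/V\}\le e^{nt^2/8}$ for all real $t$. Now use Markov's inequality with $t=\pm4h\varepsilon/V$. □

We also need a maximal inequality that keeps the variance $\sigma^2(y)$. Its dyadic step is of the kind used by Móricz [15].

**Lemma 3.1.** Assume A1. For every $\gamma>0$ there are $\rho\in(1,2]$ and $t_0>0$ such that, for all $y$, all integers $N\ge1$ and $0<t\le t_0$,

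$$E\exp\Bigl\{t\max_{N\le n\le\rho N}|\Delta_n(y)|\Bigr\}\le2\exp\{Nt^2(\sigma^2(y)+\gamma)/2\}.$$

**Proof.** Let $m=\lfloor(\rho-1)N\rfloor$ and $M=\max_{0\le i\le m}|\Delta_{N+i}(y)-\Delta_N(y)|$. By (3), an increment over $2^i$ consecutive indices has $L^r$ norm at most $C\sqrt{r2^i}$.

Every initial segment of $\{1,\dots,m\}$ is a disjoint union of dyadic intervals, at most one of each length. There are at most $m/2^i$ such intervals of length $2^i$. Hence, for $r\ge4$,

$$\|M\|_r\le\sum_{2^i\le m}(m/2^i)^{1/r}C\sqrt{r2^i}\le C\sqrt{rm}.$$

Consequently $Ee^{tM}\le2e^{Cmt^2}$ for all $t>0$, with an absolute constant $C$.

By (3) and Hölder's inequality with exponents $1+\gamma$ and $1+1/\gamma$,

$$Ee^{t(|\Delta_N(y)|+M)}\le2\exp\Bigl\{\tfrac12Nt^2\sigma^2(y)(1+\gamma)(1+O(t))+C(1+1/\gamma)(\rho-1)Nt^2\Bigr\}$$

as $t\downarrow0$, uniformly in $y$ and $N$. Since $\sigma^2(y)\le1/4$, it suffices to take $t_0$ and $\rho-1$ small. □

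**Theorem 3.1.** Assume A1 and A2. Let $x\in\mathbb R$ and let $I$ be a nondegenerate compact interval.

(a) Under A3,

$$\limsup_{n\to\infty}\frac{|S_n(x,h_n)|}{\sqrt{2n\log\log n}}\le V\sigma(x)\quad\text{a.s.}\tag{4}$$

(b) If $1/n\le h_n\to0$, then

$$\limsup_{n\to\infty}\ \sup_{1/n\le h\le h_n}\frac{|S_n(x,h)|}{\sqrt{4n\log\log n}}\le V\sigma(x)\quad\text{a.s.}\tag{5}$$

(c) Under A3,

$$\limsup_{n\to\infty}\ \sup_{x\in I}\frac{|S_n(x,h_n)|}{\sqrt{2n\log(h_n^{-1}\log n)}}\le V\max_{x\in I}\sigma(x)\quad\text{a.s.}\tag{6}$$

**Proof.** We control all the averages (2) at once through an entropy inequality, as in PAC-Bayesian analysis [16].

Fix $\gamma>0$ and take $\rho$ from Lemma 3.1. Put

$$N_j=\lceil\rho^j\rceil,\qquad\Delta_j^*(y)=\max_{N_j\le n\le\rho N_j}|\Delta_n(y)|,\qquad w_{x,h}(y)=\frac1{Vh}\Bigl|k'\Bigl(\frac{x-y}h\Bigr)\Bigr|.$$

The blocks $[N_j,\rho N_j]$ cover all large integers. For $n$ in the $j$th block, (2) gives $|S_n(x,h)|\le V\int\Delta_j^*w_{x,h}$.

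Write $\mathrm{KL}(w,\mu)=\int w\log(w/\mu)$, and let $c_{z,b}$ be the Cauchy density with center $z$ and scale $b$. If $b/2\le h\le b$ and $|x-z|\le b$, then

$$\frac{w_{x,h}(x-hu)}{c_{z,b}(x-hu)}\le\frac{2\pi|k'(u)|}{V}\bigl(1+(1+|u|)^2\bigr).$$

By A2(ii), $\mathrm{KL}(w_{x,h},c_{z,b})\le C$, with $C$ depending only on $k$.

Let $\mu_j$ be the average of $m_j$ Cauchy densities, chosen as follows.

* In (a), use the single pair $z=x$, $b=h_{N_j}$.
* In (b), use $z=x$ and $b=2^{-i}$ for $0\le i\le\log_2(2N_j)$. Then $m_j\asymp j$.
* In (c), use $b=h_{N_j}$ and let $z$ run through a $b$-net of $I$ with $m_j\asymp1/h_{N_j}$ points.

Put $L_j=\log(jm_j)$. Under A3 we have $h_{N_j}/2\le h_n\le h_{N_j}$ on the $j$th block for large $j$. In each case, therefore, every pair $(x,h)$ that occurs on this block satisfies

$$\mathrm{KL}(w_{x,h},\mu_j)+\log j\le L_j+C.\tag{7}$$

Moreover $L_j/N_j\to0$. Uniformly on the block, $L_j$ is asymptotic to $\log\log n$, $2\log\log n$ and $\log(h_n^{-1}\log n)$ in the three cases respectively.

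Let $\sigma_*=\sigma(x)$ in (a) and (b), and $\sigma_*=\max_I\sigma$ in (c). Set $v=\sigma_*^2+2\gamma$ and $t_j=\sqrt{2L_j/(N_jv)}$, so that $t_j\to0$. Define

$$\Xi_j(y)=t_j\Delta_j^*(y)-N_jt_j^2(\sigma^2(y)+\gamma)/2.$$

Lemma 3.1 gives $E\int e^{\Xi_j}\mu_j\le2$ for large $j$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\int e^{\Xi_j}\mu_j\le j^{1+\gamma}$ for all large $j$.

By Jensen's inequality, every probability density $w$ satisfies

$$\int\Xi_jw\le\log\int e^{\Xi_j}\mu_j+\mathrm{KL}(w,\mu_j).$$

Since $\sigma^2$ is bounded and uniformly continuous, $\int(\sigma^2+\gamma)w_{x,h}\le v$ for all relevant pairs $(x,h)$ once $j$ is large. With (7), we obtain simultaneously for these pairs

$$\int\Delta_j^*w_{x,h}\le\frac{(2+\gamma)L_j+C}{t_j}=\bigl(1+\gamma/2+o(1)\bigr)\sqrt{2N_jvL_j}.$$

Letting $\gamma\downarrow0$ along a sequence proves (4)–(6). □

## 4 Optimality of the convergence rate

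We now construct stationary NOD sequences that come arbitrarily close to equality in (4)–(6). An independent sample is perturbed on small sets by a feedback from its past. The feedback nearly cancels the fluctuation of the empirical distribution function on each set and substitutes an independent fluctuation of almost the same size. The sign of the new fluctuation can be matched to the sign of $k'$ in (2).

Fix $p\in(0,1)$, $q=1-p$, $\delta\in(0,1/6)$ and $0<\varepsilon<\min(p,q)$. Let $\psi_l:[0,1]\to[-1,1]$ be countably many Lipschitz functions with disjoint supports contained in $(p-\varepsilon,p+\varepsilon)$. Denote their positive and negative parts by $\psi_l^\pm$. Choose numbers $\tau_l$ and $\lambda_l$ with

$$0<\tau_l\le\varepsilon,\qquad\tau_l\operatorname{Lip}(\psi_l)\le1/4,\qquad\lambda_l=\varepsilon^2\tau_l^2.\tag{8}$$

For $i\in\mathbb Z$, let $U_i$ be uniform on $(0,1)$ and let $\eta_{l,i}$ be bits with mean $q$, all independent. Put $\xi_i=1\{U_i>p\}$ and

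$$Z_{l,i}^\pm=\sum_{t\ge1}\lambda_l(1-\lambda_l)^{t-1}\bigl[(\xi_{i-t}-q)\pm(\eta_{l,i-t}-q)\bigr],$$

$$\Theta_{l,i}^\pm=\tau_l\tanh(Z_{l,i}^\pm/\tau_l)-E\bigl[\tau_l\tanh(Z_{l,i}^\pm/\tau_l)\bigr],$$

$$G_i(y)=y+(1-\delta)\sum_l\bigl[\psi_l^+(y)\Theta_{l,i}^++\psi_l^-(y)\Theta_{l,i}^-\bigr].$$

The centering constants in $\Theta_{l,i}^\pm$ stay fixed when we change the law of the bits below.

We have $|\Theta_{l,i}^\pm|\le2\tau_l$. The terms of $G_i(y)-y$ are therefore $\frac12$-Lipschitz. At most one of them is nonzero at any point, so their sum is $\frac12$-Lipschitz as well. Thus $G_i$ is an increasing homeomorphism of $[0,1]$, and we define

$$Y_i=G_i^{-1}(U_i).$$

The sequence $\{Y_i\}$ is a shift-invariant function of an i.i.d. sequence, so it is strictly stationary and ergodic. Let $\mathcal F_i$ be generated by $(U_j)_{j\le i}$ and all the $\eta$'s. Since $G_i$ is $\mathcal F_{i-1}$-measurable, $P(Y_i\le y)=EG_i(y)=y$.

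**Lemma 4.1.** There is $\varepsilon_0=\varepsilon_0(p,\delta)>0$ such that $\{Y_i\}$ is NOD whenever $\varepsilon\le\varepsilon_0$, for every choice of $(\psi_l,\tau_l)$ as above.

**Proof.** The sequence $\{1-Y_i\}$ arises from the same construction with $q$, $1-U_i$, $1-\eta_{l,i}$ and $\psi_l(1-\cdot)$ in place of $p$, $U_i$, $\eta_{l,i}$ and $\psi_l$. It is therefore enough to treat upper orthants. In this proof $\varepsilon$ is small and $C$ depends only on $p$.

*Step 1: reduction to independent bits.* Fix $y_1,\dots,y_n\in[0,1)$. Let $R$ be the set of $i$ for which $\psi_l(y_i)\ne0$ for some $l=l(i)$. For $i\in R$, let $Z_i$ and $\Theta_i$ denote $Z_{l(i),i}^\pm$ and $\Theta_{l(i),i}^\pm$, with the sign of $\psi_{l(i)}(y_i)$. Put

$$W_i=1-c_i\Theta_i,\qquad c_i=\frac{(1-\delta)|\psi_{l(i)}(y_i)|}{1-y_i}\le\frac{1-\delta}{q-\varepsilon},$$

and put $W_i=1$ for $i\notin R$. Then $P(Y_i>y_i\mid\mathcal F_{i-1})=(1-y_i)W_i$. Each $W_i$ lies in $[1/2,3/2]$ and is nonincreasing in every $\xi_j$.

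Let $q^*=q/(q+\varepsilon)$. Write $E_R$ for expectation when all bits are independent, the $\xi_i$ with $i\in R$ have mean $q^*$, and the other bits have mean $q$. We have

$$P(\xi_i=1\mid\mathcal F_{i-1},Y_i>y_i)=\min\{1,q/(1-G_i(y_i))\}.$$

This is at least $q$. For $i\in R$ it is at least $q^*$, because $G_i(y_i)\ge p-\varepsilon$.

The function $H_i=E_R[\prod_{i<j\le n}W_j\mid(\xi_j)_{j\le i},\eta]$ is nonincreasing in $\xi_i$. Hence

$$E[1\{Y_i>y_i\}H_i\mid\mathcal F_{i-1}]\le(1-y_i)H_{i-1}.$$

Iterating from $i=n$ down to $i=1$ gives

$$P(Y_i>y_i,\ i\le n)\le\prod_{i=1}^n(1-y_i)\cdot E_R\prod_{i\in R}W_i.\tag{9}$$

*Step 2: removal of the first index.* For nonempty $R$, put $R'=R\setminus\{\min R\}$. By (9) and induction, it suffices to show that

$$E_R\prod_{i\in R}W_i\le E_{R'}\prod_{i\in R'}W_i.\tag{10}$$

Shift time so that $\min R=0$. For the rest of the proof, $E$ means $E_{R'}$. Let $\Phi_e$ be the value of $\prod_{j\in R'}W_j$ when $\xi_0$ is set to $e$. Then $\Phi_0\ge\Phi_1$, and we put $B=E(\Phi_0-\Phi_1)$. The left side of (10) minus the right side equals

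$$-(q^*-q)B-c_0E[\Theta_0\Phi_0]+c_0q^*E[\Theta_0(\Phi_0-\Phi_1)].\tag{11}$$

In Step 3 we prove

$$|E[\Theta_0\Phi_0]|\le(pq+C\sqrt\varepsilon)B.\tag{12}$$

Since $|\Theta_0|\le2\varepsilon$, the expression (11) is then at most

$$B\Bigl[-(q^*-q)+\frac{1-\delta}{q-\varepsilon}(pq+C\sqrt\varepsilon)\Bigr].$$

The bracket tends to $-\delta p$ as $\varepsilon\to0$. This gives (10) for $\varepsilon\le\varepsilon_0(p,\delta)$.

*Step 3: proof of (12).* For $j\in R'$, write $W_j=\exp\{-\ell_j(Z_j)\}$. With $\tau=\tau_{l(j)}$,

$$\ell_j'(z)=c_j\operatorname{sech}^2(z/\tau)e^{\ell_j(z)}>0,\qquad|(\log\ell_j')'|\le2/\tau+2c_j\le3/\tau.$$

Flipping one bit moves $Z_j$ by at most $\lambda_{l(j)}$. By (8), along such a move $\ell_j'$ stays within a factor $e^{\pm\varepsilon}$ of its initial value.

Set $\xi_0=0$ and define

$$u=\sum_{j\in R'}\lambda_{l(j)}(1-\lambda_{l(j)})^{j-1}\ell_j'(Z_j),\qquad\bar u=\min(u,3\sqrt\varepsilon).$$

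Let $u'$ be the part of the sum $u$ in which $l(j)=l(0)$. We have $\log(\Phi_0/\Phi_1)\ge e^{-\varepsilon}u$. It follows that $\Phi_0-\Phi_1\ge(1-C\sqrt\varepsilon)\Phi_0\bar u$, and so

$$E[\Phi_0\bar u]\le(1+C\sqrt\varepsilon)B.\tag{13}$$

Let $\chi$ equal $1$ on $[0,\sqrt\varepsilon]$ and $0$ on $[2\sqrt\varepsilon,\infty)$, and be linear in between. Put $H=\Phi_0\chi(u)$. Then

$$|E[\Theta_0(\Phi_0-H)]|\le2\varepsilon E[\Phi_01\{u>\sqrt\varepsilon\}]\le2\sqrt\varepsilon\,E[\Phi_0\bar u].\tag{14}$$

Write $\lambda=\lambda_{l(0)}$ and $w_t=\lambda(1-\lambda)^{t-1}$. The variable $\Theta_0$ depends only on the bits $\xi_{-t}$ and $\eta_{l(0),-t}$, $t\ge1$. These all have mean $q$, so $E\Theta_0=0$.

Flip one such bit $a$, at time $-t$. Then

$$|\Theta_0^a-\Theta_0|\le w_t,\qquad e^{-\varepsilon}u\le u^a\le e^\varepsilon u,\qquad|\log(\Phi_0^a/\Phi_0)|\le e^\varepsilon v_a,$$

where $v_a=u-u'+(1-\lambda)^tu'$ if the bit is $\xi_{-t}$, and $v_a=(1-\lambda)^tu'$ if it is $\eta_{l(0),-t}$.

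If $u>3\sqrt\varepsilon$, then $H^a=H=0$. Otherwise $v_a\le3\sqrt\varepsilon$ and $|\chi(u^a)-\chi(u)|\le2\sqrt\varepsilon\,u$. In both cases,

$$|H^a-H|\le\Phi_0\,(v_a+C\sqrt\varepsilon\,u)\,1\{u\le3\sqrt\varepsilon\}.$$

Now $\sum_tw_t=1$ and $2\sum_tw_t(1-\lambda)^t=2(1-\lambda)/(2-\lambda)\le1$. Hence the sum of $w_tv_a$ over all these bits is at most $(u-u')+u'=u$. Lemma 2.2 gives

$$|E[\Theta_0H]|\le pq(1+C\sqrt\varepsilon)E[\Phi_0\bar u].$$

Together with (13) and (14), this proves (12). □

We next adapt the construction to a given kernel and density. Assume A2(i), and let $f$ be a bounded continuous density with $f(x_0)>0$. Take $p=F(x_0)$, and take $\varepsilon\le\varepsilon_0(p,\delta)$ with $5\varepsilon^2\le\delta$. Let $O$ be an open interval around $x_0$ on which $f\ge f(x_0)/2$ and $|F-p|<\varepsilon$.

By approximating $\operatorname{sgn}k'$, choose $K>1$ and a Lipschitz function $\phi$ supported in $\{1/K\le|u|\le K\}$, with $|\phi|\le1$ and $\int k'\phi>(1-\delta)V$. By continuity, there is $\beta>1$ such that

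$$\int k'(u)\phi(ru)\,du\ge(1-\delta)V\qquad(1\le r\le\beta).\tag{15}$$

A *system of cells* is a countable family of pairs $(x_l,b_l)$, $0<b_l\le1$, such that the sets $\{y:b_l/K\le|y-x_l|\le Kb_l\}$ are disjoint subsets of $O$. Given such a system, define

$$\psi_l(F(y))=\phi((x_l-y)/b_l),$$

with $\psi_l=0$ outside $F(O)$. Put $\tau_l=c_1b_l$, where $c_1=\min\{\varepsilon,f(x_0)/(8\operatorname{Lip}\phi)\}$. Then (8) holds. By Lemma 4.1, the quantile transforms $X_i=F^{-1}(Y_i)$ form a strictly stationary, ergodic NOD sequence with density $f$.

Let $c_*=\varepsilon c_1/\beta$. A *trial* is a quadruple $(l,n,h,s)$ with $b_l\le h\le\beta b_l$ and $0<s\le c_*h$. In particular, $s\le\varepsilon\tau_l$. The *bits of the trial* are $\eta_{l,j}$ for $\delta n<j\le n$. The trial *succeeds* if

$$S_n(x_l,h)\ge(1-6\delta)Vns.$$

The next proof averages likelihood ratios, a method familiar from minimax testing (see [17]).

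**Lemma 4.2.** Consider a sequence of finite collections of trials. Suppose that, within each collection, different trials have disjoint sets of bits. Let $M$ be the size of the collection, and suppose that along the sequence

$$M\to\infty,\qquad\min ns^2\to\infty,\qquad\max s\to0,\qquad\max ns^2\le2(1-\delta)pq\log M.$$

Then the probability that at least one trial in the collection succeeds tends to $1$.

**Proof.** Fix a trial with $ns^2\ge1/\delta$, and write $\lambda=\lambda_l$ and $\tau=\tau_l$. For $0\le r\le s$, let $Q_r$ be the law obtained by giving the bits of the trial mean $q+r$. Put $Q=Q_s$. By (2),

$$S_n(x_l,h)=T_n+\sum_{m,\pm}\kappa_m^\pm\sum_{i=1}^n\Theta_{m,i}^\pm,\tag{16}$$

where

$$T_n=\sum_{i=1}^n\int k'(u)\bigl[1\{U_i\le G_i(F(x_l-hu))\}-G_i(F(x_l-hu))\bigr]du,$$

$$\kappa_m^\pm=(1-\delta)\int k'(u)\psi_m^\pm(F(x_l-hu))\,du.$$

We have $\sum_{m,\pm}|\kappa_m^\pm|\le V$. By (15), $\kappa_l^+-\kappa_l^-\ge(1-2\delta)V$.

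Under $Q$, the term $T_n$ is a sum of martingale differences bounded by $V$. Flipping a bit $a$ changes $\sum_{i\le n}\Theta_{m,i}^\pm$ by at most the total weight $d_a$ of that bit in $Z_{m,1}^\pm,\dots,Z_{m,n}^\pm$. Here $d_a\le1$ and $\sum_ad_a\le2n$, so this sum has variance at most $n/2$ by Lemma 2.2. Minkowski's inequality now gives

$$\operatorname{Var}_QS_n(x_l,h)\le4V^2n.\tag{17}$$

The terms of (16) with $m\ne l$ have mean zero under $Q$. For $m=l$, differentiation in $r$ and the mean value theorem give

$$\pm\frac d{dr}E_{Q_r}\Theta_{l,i}^\pm=\sum_{\delta n<j<i}\lambda(1-\lambda)^{i-j-1}E_{Q_r}\operatorname{sech}^2(\tilde Z_{ij}/\tau),\qquad|\tilde Z_{ij}-Z_{l,i}^\pm|\le\lambda.$$

Since $E_{Q_r}(Z_{l,i}^\pm)^2\le s^2+\lambda/2$, we have $E_{Q_r}\tilde Z_{ij}^2\le5\varepsilon^2\tau^2\le\delta\tau^2$. As $\operatorname{sech}^2z\ge1-z^2$, each expectation on the right lies in $[1-\delta,1]$.

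Summed over $i\le n$, the weights add up to $\sum_{\delta n<j\le n}(1-(1-\lambda)^{n-j})$. This lies in $[(1-2\delta)n,n]$, because $n\lambda\ge ns^2\ge1/\delta$. Integrating over $r$ yields

$$(1-3\delta)ns\le\pm E_Q\sum_{i=1}^n\Theta_{l,i}^\pm\le ns.$$

It follows that $E_QS_n(x_l,h)\ge(1-5\delta)Vns$. By (17) and Chebyshev's inequality,

$$Q(\text{the trial fails})\le4/(\delta^2ns^2).\tag{18}$$

Let $\Lambda_1,\dots,\Lambda_M$ be the likelihood ratios $dQ/dP$ of the trials in a collection, and let $\bar\Lambda$ be their average. Under $P$ they are independent with mean $1$. As $s\to0$,

$$q(1+s/q)^{1+\delta}+p(1-s/p)^{1+\delta}=1+\frac{\delta(1+\delta)s^2}{2pq}(1+o(1)).$$

Therefore $E\Lambda_j^{1+\delta}\le M^{\delta(1-\delta^2)+o(1)}$, uniformly in $j$.

The von Bahr–Esseen inequality [18] states that $E|\sum\zeta_j|^r\le2\sum E|\zeta_j|^r$ for independent centered variables and $1\le r\le2$. It gives

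$$E|\bar\Lambda-1|^{1+\delta}\le4M^{-\delta^3+o(1)}\to0.$$

If $A$ is the event that all trials fail, then $P(A)\le E[\bar\Lambda1_A]+E|\bar\Lambda-1|$. The first term tends to zero by (18). □

**Theorem 4.1.** Assume A2(i), and let $f$ be a bounded continuous density. In each of the following cases, and for every $\theta<1$, there is a strictly stationary, ergodic NOD sequence with density $f$ for which the left side of the indicated inequality is almost surely at least $\theta$ times its right side.

(a) Inequality (4), if $f(x)>0$, $h_n\to0$ and $nh_n^2/\log\log n\to\infty$.

(b) Inequality (5), if $f(x)>0$ and $h_n=n^{-\alpha+o(1)}$ with $0<\alpha<1/2$.

(c) Inequality (6), if $f>0$ on $I$ and $h_n=n^{-\alpha+o(1)}$ with $0<\alpha<1/2$.

**Proof.** Choose $\delta$ with $(1-6\delta)(1-\delta)^2\ge\theta$. We repeatedly use the fact that events whose probabilities tend to $1$ occur infinitely often almost surely.

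(a) Take $x_0=x$, so that $pq=\sigma^2(x)$. For later use, assume at first only that $h_n\to0$ and $nh_n^2\to\infty$, and let $\mathcal J$ be any infinite set of positive integers.

Fix integers $D\ge1/\delta$ and $d$ with $\beta^d>K^2$. Put $n_j=D^j$, and choose integers $i_j$ with $\beta^{-i_j}\le h_{n_j}\le\beta^{1-i_j}$. By the pigeonhole principle, there is a residue $e$ such that, for infinitely many $J\in\mathcal J$, at least $J/(2d)$ of the indices $j\in(J/2,J]$ satisfy $i_j\equiv e\pmod d$.

Use the cells $(x,\beta^{-(dl+e)})$ for all large $l$. For each such $J$, these indices $j$ give a collection of trials with

$$n=n_j,\qquad h=h_n,\qquad s=\min\Bigl\{(1-\delta)\sqrt{2pq\log\log n/n},\ c_*h_n\Bigr\}.$$

Their sets of bits are disjoint because $\delta n_j\ge n_{j-1}$. Also $\log M\sim\log J\sim\log\log n_j$, uniformly in $j$. Thus Lemma 4.2 applies. Almost surely, for infinitely many $J\in\mathcal J$ there is $n=n_j$ with $J/2<j\le J$ and

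$$\hat f_n(x)-E\hat f_n(x)\ge(1-6\delta)V\min\Bigl\{(1-\delta)\sigma(x)\sqrt{\frac{2\log\log n}{nh_n^2}},\ c_*\Bigr\}.\tag{19}$$

If $nh_n^2/\log\log n\to\infty$, the minimum is eventually its first term. This proves (a).

(b) Use the same cells with $e=0$, and fix $\alpha<\alpha_1<\alpha_2<1/2$. For large $J$, take all trials $(l,n,b_l,s)$ with

$$n=n_j,\quad J/2<j\le J,\qquad n^{-\alpha_2}\le b_l\le n^{-\alpha_1},\qquad s=(1-\delta)\sqrt{4pq\log\log n/n}.$$

For large $J$ we have $s\le c_*b_l$ and $1/n\le b_l\le h_n$. The sets of bits are disjoint, and $M\asymp J^2$, so $\log M\sim2\log\log n$. Lemma 4.2 gives (b).

(c) Choose $x_0$ in the interior of $I$ with $\sigma(x_0)\ge(1-\delta)\max_I\sigma$. For each large integer $r$, put $n=2^{r^2}$. Place $M\asymp2^{-r}/h_n$ disjoint cells with $b_l=h_n$ inside $(x_0+2^{-r-1},x_0+2^{-r})$. The cells obtained for all large $r$ form one system.

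The $r$th collection has one trial for each of its $M$ cells, with

$$h=h_n,\qquad s=(1-\delta)\sqrt{2pq\log(1/h_n)/n}.$$

Here $s\le c_*h_n$ for large $r$, and $\log M\sim\log(1/h_n)\sim\log(h_n^{-1}\log n)$. Lemma 4.2 gives (c). □

**Remark 4.1.** Whenever both Theorems 3.1 and 4.1 apply, they determine the smallest constant valid for all sequences satisfying A1 with density $f$. The sequence constructed depends on $\theta$, the kernel and the bandwidths. We do not claim that a single sequence attains equality.

## 5 Consistency

We can now state the improved form of (1).

**Theorem 5.1.** (Rate of strong consistency) Assume A1, A2(i) and A4, and let $1/n\le h_n\to0$. Then, for every $x$,

$$|\hat f_n(x)-f(x)|=o\Bigl(\sqrt{\log n/(nh_n^2)}\Bigr)+O(h_n^2)\quad\text{a.s.}\tag{20}$$

If A2(ii) also holds, then

$$|\hat f_n(x)-f(x)|=O\Bigl(\sqrt{\log\log n/(nh_n^2)}\Bigr)+O(h_n^2)\quad\text{a.s.},\tag{21}$$

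and (21) remains true when $h_n$ is replaced throughout by any data-dependent $\hat h_n\in[1/n,h_n]$. In particular, under A2(ii) the choice $h_n\asymp(\log\log n/n)^{1/6}$ gives the almost sure rate $O((\log\log n/n)^{1/3})$.

**Proof.** By A4 and Taylor's formula, for every $h>0$,

$$|E\hat f_{n,h}(x)-f(x)|\le\tfrac12h^2\|f''\|_\infty\int u^2k(u)\,du.$$

Both versions of (21) now follow from (5).

For (20), let $A=\{u:|u|\le K,\ |k'(u)|\le K\}$ and split the integral (2) over $A$ and its complement. The proofs of Proposition 3.1 and Theorem 3.1 use the kernel only through (2), so they apply to each part separately.

The function $k'1_A$ satisfies the integrability condition in A2(ii). By the proof of (5), its contribution is $O(\sqrt{n\log\log n})$ almost surely.

Put $V_K=\int_{A^c}|k'|$. By the proof of Proposition 3.1, the other contribution exceeds $V_K\sqrt{n\log n}$ in absolute value with probability at most $2n^{-2}$. The Borel–Cantelli lemma gives

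$$\limsup_{n\to\infty}|S_n(x,h_n)|/\sqrt{n\log n}\le V_K\quad\text{a.s.}$$

Since $V_K\to0$ as $K\to\infty$, (20) follows. □

**Theorem 5.2.** (Criterion for strong consistency) Assume A2. Let $f$ be a bounded continuous density with $f(x)>0$, and let $h_n\downarrow0$ and $nh_n^2\uparrow\infty$. Then $\hat f_n(x)\to f(x)$ almost surely for every sequence with density $f$ satisfying A1 if and only if

$$nh_n^2/\log\log n\to\infty.\tag{22}$$

**Proof.** Dominated convergence gives $E\hat f_n(x)\to f(x)$. The bandwidths satisfy A3, so (22) is sufficient by (4).

If (22) fails, then $Nh_N^2\le C\log\log N$ for infinitely many $N$. In the proof of Theorem 4.1(a), take $\delta=1/12$ and let $\mathcal J$ consist of the corresponding integers $J=\lfloor\log_DN\rfloor$. For large $J\in\mathcal J$ and $J/2<j\le J$, monotonicity gives

$$n_jh_{n_j}^2\le Nh_N^2\le C\log\log n_j.$$

The right side of (19) is therefore bounded away from zero. We obtain a strictly stationary NOD sequence with density $f$ for which $\limsup(\hat f_n(x)-f(x))>0$ almost surely. □

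**Remark 5.1.** The condition on $g$ in A1 cannot be relaxed to $g(n)\le e^{\gamma n}$, however small $\gamma>0$ is. In the setting of Theorem 5.2, assume (22) and choose a continuous $\varphi$ with

$$|\varphi|\le\min(1,e^\gamma-1),\qquad\int\varphi f=0,\qquad\varphi(x)\ne0.$$

Toss one fair coin and, according to its outcome, draw an i.i.d. sequence from $f(1+\varphi)$ or from $f(1-\varphi)$. The resulting sequence is strictly stationary with density $f$. Its joint densities are at most $e^{\gamma n}\prod_{i\le n}f(x_i)$, so it is WOD with $g(n)=e^{\gamma n}$. Applying (4) conditionally on the coin shows that $\hat f_n(x)$ converges almost surely to $f(x)(1\pm\varphi(x))$, which differs from $f(x)$.

## References

[1] Deheuvels P. Conditions nécessaires et suffisantes de convergence ponctuelle presque sûre et uniforme presque sûre des estimateurs de la densité. *C. R. Acad. Sci. Paris Sér. A,* **1974**, *278*: 1217–1220.

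[2] Hall P. Laws of the iterated logarithm for nonparametric density estimators. *Z. Wahrsch. Verw. Gebiete,* **1981**, *56*: 47–61.

[3] Stute W. A law of the logarithm for kernel density estimators. *Ann. Probab.,* **1982**, *10*: 414–422.

[4] Henriques C, Oliveira P E. Exponential rates for kernel density estimation under association. *Stat. Neerl.,* **2005**, *59*: 448–466.

[5] Kheyri A, Amini M, Jabbari H, et al. Kernel density estimation under negative superadditive dependence and its application for real data. *J. Stat. Comput. Simul.,* **2019**, *89*: 2373–2392.

[6] Wang K Y, Wang Y B, Gao Q W. Uniform asymptotics for the finite-time ruin probability of a dependent risk model with a constant interest rate. *Methodol. Comput. Appl. Probab.,* **2013**, *15*: 109–124.

[7] Li Y M, Zhou Y, Liu C. On the convergence rates of kernel estimator and hazard estimator for widely dependent samples. *J. Inequal. Appl.,* **2018**, *2018*: 71.

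[8] Wang S, Wang M M, Wan W T, et al. Convergence properties of the kernel-type density estimator under m-WOD dependent samples. *Commun. Stat. Simul. Comput.,* **2025**: 1–13.

[9] Ba P, Feng Z, Shi J, Lyu Y. Uniform strong convergence of kernel-type estimators for m-LENQD sequences with applications. arXiv:2610.36496, **2026**.

[10] Wang W, Wu Q, Tang X. Kernel density estimation under widely orthant dependence. *JUSTC,* **2022**, *52* (2): 2.

[11] Wang X J, Xu C, Hu T C, et al. On complete convergence for widely orthant-dependent random variables and its applications in nonparametric regression models. *TEST,* **2014**, *23*: 607–629.

[12] Impagliazzo R, Kabanets V. Constructive proofs of concentration bounds. In: *APPROX/RANDOM 2010.* Berlin: Springer, 2010: 617–631.

[13] Nadaraya E A. On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.,* **1965**, *10*: 186–190.

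[14] Hoeffding W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.,* **1963**, *58*: 13–30.

[15] Móricz F. Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. Verw. Gebiete,* **1976**, *35*: 299–314.

[16] Catoni O. PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning. Beachwood: Institute of Mathematical Statistics, 2007.

[17] Dümbgen L, Spokoiny V G. Multiscale testing of qualitative hypotheses. *Ann. Stat.,* **2001**, *29*: 124–152.

[18] von Bahr B, Esseen C G. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Stat.,* **1965**, *36*: 299–303.
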